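# Katz Centrality and Number of Walks under Local Differential Privacy with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that publishes the Katz centrality of every node under edge local differential privacy (LDP), together with matching lower bounds. Let $A$ be the adjacency matrix, $\lambda$ its largest eigenvalue, $\alpha$ the attenuation factor, and $M-1$ the largest centrality. Our root mean squared error at node $v$ is at most $4\alpha M\|(I-\alpha A)^{-1}e_v\|_2/\epsilon$, and the bias is negligible. This bound contains no logarithm and does not depend on the number of rounds. It holds on every undirected graph for which $1/\alpha-\lambda\ge \mathrm{polylog}(n/\alpha)/\epsilon$, and the algorithm needs no knowledge of the graph. The previous guarantee, due to Betzer, Suppakitpaisarn and Hillebrand, requires $\alpha\lambda\le 1/2$, and for maximum degree $D$ and $\alpha\ge1/D$ it is larger by a factor $\Omega(\sqrt D)$. We show that no protocol, with any number of rounds, improves our bound in general by more than an absolute constant. A second algorithm improves the earlier bounds for walks and Katz centrality under their original assumptions.

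## 1 Introduction

The relationships recorded in a social network are sensitive, and users may not trust any server to collect them. Under edge LDP [17, 14], each user randomizes everything they report about their adjacency vector. Katz centrality [16] is hard to publish in this model because it counts walks of every length. A protocol has to query each user many times, and the noise of one round enters all later rounds.

Betzer, Suppakitpaisarn and Hillebrand [3] gave the first algorithm for this problem. We quote their bounds from the October 2023 version, where walks are called paths. They assume:

**(A)** All degrees are at most $D$, at most $N$ nodes have degree above $d\ge1$, and $X\le D$ satisfies $NX+Dd\le X^2$.

With $S$ rounds and $\phi$ the golden ratio, their main theorems bound the bias for walks of length $k$ and for Katz centrality by

$$
\frac{2SD(\phi X)^{k-1}}{\epsilon}\qquad\text{and}\qquad \frac{\alpha S}{\epsilon}\Big(1+\frac{2\alpha\phi DX}{1-\alpha\phi X}\Big). \tag{1}
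$$

With $L=\max(ND,X^2)$, they bound the variances by

$$
\frac{32S^2(D^2+X^2)(4L)^{k-2}}{\epsilon^2}\qquad\text{and}\qquad\frac{8S^2\alpha^2(D^2+X^2)}{L\epsilon^2(1-2\alpha\sqrt L)^2}. \tag{2}
$$

Assumption (A) forces $X\ge\max(\lambda,\sqrt D)$, so the two Katz bounds apply together only when $\alpha\lambda\le1/2$. The centrality itself is defined for all $\alpha\lambda<1$. No lower bound is proved in [3].

### 1.1 Our Contribution

Put $\sigma_v=\alpha M\|(I-\alpha A)^{-1}e_v\|_2/\epsilon$. Our main result can be summarized in one sentence.

> Whenever $1/\alpha$ exceeds $\lambda$ by $\mathrm{polylog}(n/\alpha)/\epsilon$, all Katz centralities can be published under edge LDP with error at most $4\sigma_v$ at each node $v$, and this bound is tight up to an absolute constant.

The upper bound is Theorem 4.1. It allows $\alpha\lambda$ to tend to $1$ and makes no assumption on the degrees. Where both results apply, it reduces the error from order $S(\alpha+\alpha^2DX)/\epsilon$ to order $(\alpha+\alpha^2D)/\epsilon$.

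Section 5 proves tightness in two senses.

- For fixed $\epsilon$ and $\alpha\lambda$ bounded away from $1$, the bound is optimal near *each* graph, at all nodes but at most one, even against a trusted server.
- For general $\epsilon$ and $\alpha$, it is optimal among local protocols near each graph with sufficiently many nodes of high centrality. Every graph acquires this property when we take disjoint copies, which leaves $\sigma_v$ unchanged.

Theorems 4.4 and 4.5 need no polylogarithmic gap between $1/\alpha$ and $\lambda$. Under (A), they replace the factors $\phi^k$ and $4^k$ in (1) and (2) by polynomials and remove the factors $S$. They also make the bias decay faster than any power of $\epsilon X$.

### 1.2 Related Works

Hu, Wang and Dong [13] analyze the unclipped variant of [3]. They obtain an unbiased estimate of the total number of walks of a fixed length $k$, with error $\tilde O(\sqrt nD^{k-1})$. Chen and Peng [8] determine the error for counting any fixed subgraph in graphs of bounded degree, up to logarithms. Both papers estimate one global count, and their bounds grow as powers of $D$. Such bounds can be summed with weights $\alpha^k$ only for $\alpha<1/D$, whereas $\lambda$ can be as small as $\sqrt D$.

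Our algorithm combines several known ideas. Hardt and Roth [11] calibrate the noise of a matrix iteration to the largest entry of the iterate. The binary tree mechanism is from [9, 5]. It was used across rounds of an edge LDP protocol in [12], and on differences of gradients in [19]. We also use iterative refinement [18], which is related in spirit to the prediction and correction steps of [8], to imitate objective perturbation [7]. Our contribution is to show that tree noise fed back through the graph keeps the iterates slowly varying, and that one refinement then removes all logarithmic losses.

Our lower bounds take the local minimax view of [1]. The second one adapts the product structure of transcripts, which underlies lower bounds for private summation [2, 6], interactive testing [15] and triangle counting [10].

## 2 Preliminaries

### 2.1 Notations

The input $G$ is a simple undirected graph on $[n]$ with $n\ge2$. Its adjacency matrix is $A$, and user $v$ holds the row $a_v$. We write $e_v$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, so $\lambda=\|A\|$. Inequalities and absolute values of vectors are entrywise. We abbreviate standard deviation to sd and root mean squared error to RMSE. Throughout, $\epsilon,\alpha\in(0,1]$.

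### 2.2 Local Differential Privacy for Graphs

An algorithm is *$\epsilon$-edge DP* if changing one edge changes the probability of each set of outputs by a factor of at most $e^\epsilon$.

In a *protocol*, each message of a user depends on their own row, their own coins and the earlier messages. The output is a function of the transcript $\pi$, which includes any coins of the server. With respect to a measure that does not depend on the graph, the transcript has a density of the form

$$
\prod_{u\in[n]}q_u(\pi,a_u). \tag{3}
$$

The protocol is *$\epsilon$-edge LDP* if changing one bit of $a_u$ changes $q_u$ by a factor of at most $e^\epsilon$. It has *$\epsilon$-edge relationship differential privacy (RDP)* if the transcript is $\epsilon$-edge DP [14]. By (3), $(\epsilon/2)$-edge LDP implies $\epsilon$-edge RDP. We measure privacy by RDP, as [3] does.

### 2.3 Laplacian Mechanism

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$. Suppose that a user reports $\langle a_v,y\rangle+\mathrm{Lap}(b)$ for a public vector $y$. Changing bit $w$ then changes the log-density of the report by at most $|y[w]|/b$. These losses add over adaptively chosen reports.

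**Lemma 2.1.** *Let $Z$ be a linear combination of independent centered Laplacian variables, with $\mathrm{sd}(Z)\le s$. For all $z\ge0$,*

$$
\mathbb P[|Z|>z]\le3e^{-z/(2s)},\qquad \mathbb E(|Z|-z)_+\le 6se^{-z/(2s)},\qquad \mathbb EZ^4\le6s^4 .
$$

*Proof.* Let the summands have scales $b_i$, so that $2\sum b_i^2\le s^2$. Then $\mathbb Ee^{\pm Z/(2s)}=\prod_i(1-b_i^2/(4s^2))^{-1}\le8/7$. Markov's inequality gives the first bound, and integration gives the second. Finally, $\mathbb EZ^4=3(\mathbb EZ^2)^2+12\sum b_i^4\le6s^4$. ∎

### 2.4 Number of Walks and Katz Centrality

The vector $P^{(k)}=A^k\mathbf 1$ counts the walks of length $k$ from each node. For $\alpha\lambda<1$, let $Katz=\sum_{k\ge1}\alpha^kP^{(k)}$ and

$$
R=(I-\alpha A)^{-1},\quad x=R\mathbf 1=\mathbf 1+Katz,\quad M=\|x\|_\infty,\quad \rho_v=\|Re_v\|,\quad \sigma_v=\frac{\alpha M\rho_v}{\epsilon}.
$$

We call $g^*=1/\alpha-\lambda$ the *margin*. The matrix $R$ is symmetric, it is entrywise at least $I$, and $Re_v=e_v+\alpha Ra_v$. Hence

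$$
1\le\rho_v\le\|R\|=\frac1{1-\alpha\lambda}=\frac1{\alpha g^*},\qquad \rho_v\le1+\frac{\sqrt{\deg v}}{g^*},\qquad 1\le M\le\frac{\sqrt n}{\alpha g^*}. \tag{4}
$$

Under (A), the numbers $W_j=\|P^{(j)}\|_\infty$ satisfy $W_0=1\le D/X$, $W_1\le D$ and $W_j\le NW_{j-1}+DdW_{j-2}$. Also $\lambda^j\le W_j$. Induction on $j$ gives

$$
\|P^{(j)}\|_\infty\le DX^{j-1}\ \ (j\ge0),\qquad \lambda\le X,\qquad D\le X^2 . \tag{5}
$$

## 3 Our Estimators of Katz Centrality and Number of Walks

Our main estimator uses an accuracy parameter $\theta\in(0,1]$ and the quantities

$$
\nu=\frac n\alpha,\qquad \ell=\lceil\log_2\nu\rceil,\qquad g_0=\frac{10^7\ell^6}{\theta^3\epsilon},\qquad \kappa=\frac{\theta^2}{720\,\ell^{3/2}} .
$$

It takes a number $g$ with $g_0\le g\le1/\alpha$ and sets $S=\lceil20\ell/(\alpha g)\rceil$. The default is $g=g_0$. A larger known lower bound on the margin serves only to save rounds. Note that

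$$
S\le\frac{21\ell}{\alpha g}\le\frac1\alpha,\qquad nS\le\nu,\qquad \nu\ge g_0. \tag{6}
$$

Algorithm 1 solves $(I-\alpha A)y=r$ for a public vector $r$. Users are queried only on differences of iterates, so their privacy loss depends on how far the iterates move. For $t\ge1$, let $\mathrm{low}(t)$ be the largest power of two dividing $t$, and let $t^-=t-\mathrm{low}(t)$. By (6), $\mathrm{low}(t)$ takes at most $\ell$ values for $t\le S$.

**Algorithm 1: $\mathrm{Solve}(r,V,\epsilon_0)$.** Set $b=\alpha\ell V/\epsilon_0$ and $y_0=u_0=0$. For $t=1,\dots,S$:

1. **[Server]** Set $y_t=\frac12(y_{t-1}+r+u_{t-1})$.
2. **[Server]** If $\sum_{s\le t}|y_s[w]-y_{s-1}[w]|>V$ for some $w$, stop and return *fail*. Otherwise broadcast $y_t$.
3. **[User $v$]** Send $m_t[v]=\alpha\langle a_v,y_t-y_{t^-}\rangle+\xi_t[v]$, where $\xi_t[v]\sim\mathrm{Lap}(b)$.
4. **[Server]** Set $u_t=u_{t^-}+m_t$.

After the loop, return $y_S$.

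Used alone, this solver loses logarithmic factors. Algorithm 2 therefore uses it first for a rough estimate, and spends most of the budget on one measurement of the residual. The remaining correction is so small that the logarithmic loss in computing it is negligible.

**Algorithm 2: Katz centrality.**

1. Run $\mathrm{Solve}(\mathbf 1,V,\theta\epsilon/(20\ell))$ in parallel for $V=2,4,\dots,2^\ell$. Let $y$ be the output of the run with the smallest $V$ that does not fail. If all runs fail, return $0$.
2. **[Server]** Broadcast $y$ and $\widehat M=\max(1,\|y\|_\infty)$.
3. **[User $v$]** Send $r[v]=1-y[v]+\alpha\langle a_v,y\rangle+\zeta[v]$, where $\zeta[v]\sim\mathrm{Lap}(\alpha\widehat M/\epsilon_1)$ and $\epsilon_1=(5-\theta)\epsilon/10$.
4. Compute $z=\mathrm{Solve}(r,24\kappa\widehat M,\theta\epsilon/20)$. If this fails, return $0$.
5. Return $\widetilde{Katz}=y+z-\mathbf 1$.

Our second estimator is the clipped iteration of [3] with two changes. The thresholds lie above the true values in (5), and the budget is divided unevenly.

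**Algorithm 3: clipped iteration with budgets $\epsilon_1,\dots,\epsilon_S$.** Here $S$ is arbitrary and $D,X$ are public. Set $p_0=\mathbf 1$, $c_0=1$, and $c_j=2DX^{j-1}$ for $j\ge1$. Let $\Pi_j$ clip each coordinate to $[-c_j,c_j]$. For $i=1,\dots,S$:

1. **[Server]** Broadcast $\Pi_{i-1}p_{i-1}$.
2. **[User $v$]** Send $p_i[v]=\langle a_v,\Pi_{i-1}p_{i-1}\rangle+\xi_i[v]$, where $\xi_i[v]\sim\mathrm{Lap}(b_i)$ and $b_i=2c_{i-1}/\epsilon_i$.

The following privacy guarantees hold for all input graphs.

**Lemma 3.1.** *Algorithm 1 is $\epsilon_0$-edge LDP.*

*Proof.* Fix a transcript. It determines the vectors $y_t$. Changing bit $w$ of $a_v$ changes the log-density of the messages of $v$ by at most $(\alpha/b)\sum_t|y_t[w]-y_{t^-}[w]|$, summed over the rounds that passed Line 2. The intervals $(t^-,t]$ with a given value of $\mathrm{low}(t)$ are disjoint. By Line 2 and the triangle inequality, they contribute at most $V$ to the sum. The loss is therefore at most $\alpha\ell V/b=\epsilon_0$. ∎

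**Theorem 3.2.** *Algorithm 2 is $\epsilon$-edge RDP. So is Algorithm 3 when $\sum_i\epsilon_i\le\epsilon$.*

*Proof.* The loss of a user in Algorithm 2 is at most $\theta\epsilon/20+(5-\theta)\epsilon/10+\theta\epsilon/20=\epsilon/2$. In Algorithm 3 it is at most $\sum_ic_{i-1}/b_i\le\epsilon/2$. ∎

## 4 Theoretical Analysis of Our Algorithms

### 4.1 Error of Algorithm 2

#### 4.1.1 Main Theorem

**Theorem 4.1.** *Let $\theta\in(0,1]$, and let $G$ be any graph with*

$$
\frac1\alpha-\lambda\ \ge\ g\ \ge\ \frac{10^7\lceil\log_2(n/\alpha)\rceil^6}{\theta^3\epsilon}.
$$

*For every node $v$, the output of Algorithm 2 satisfies*

$$
\big|\mathbb E\,\widetilde{Katz}[v]-Katz[v]\big|\le\frac\alpha n\,\sigma_v,\qquad
\mathbb E\big(\widetilde{Katz}[v]-Katz[v]\big)^2\le8(1+\theta)\,\sigma_v^2 .
$$

Taking $\theta=1$ gives RMSE at most $4\sigma_v$. The algorithm uses at most $2S+1$ rounds, which is $O(\log(n/\alpha))$ when $\alpha g$ is bounded below.

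By (4), the error is $O(\alpha M/\epsilon)$ at every node of degree at most $(g^*)^2$. This is the order of the noise that a single Laplacian round would add if the exact vector $x$ were already public.

To compare with (1), assume (A) and $\alpha<1/(\phi X)$. Then (4) and (5) give $\rho_v\le3$ and $M\le1+3\alpha D$, so our error is $O((\alpha+\alpha^2D)/\epsilon)$. For $\alpha\ge1/D$, the Katz bias bound in (1) alone is larger than this by a factor $\Omega(SX)$.

#### 4.1.2 Proofs

Let $Q=(I+\alpha A)/2$. This symmetric matrix has nonnegative entries, and its eigenvalues lie in $[0,1-\alpha g/2]$. Thus

$$
I-Q=\tfrac12R^{-1},\qquad \tfrac12\sum_{j=0}^{t-1}Q^j=(I-Q^t)R,\qquad \|Q^S\|\le e^{-10\ell}\le\nu^{-10}. \tag{7}
$$

The *free run* of Algorithm 1 uses the same noise but ignores the test in Line 2. The actual run returns the output of the free run if the free run passes every test, and it fails otherwise.

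**Lemma 4.2.** *In the free run, $y_t=(I-Q^t)Rr+F_t$, where $F_t$ is a linear function of the noise that does not depend on $r$. For every vector $h$, node $w$ and $1\le t\le S$,*

$$
\mathrm{sd}\langle h,F_t\rangle\le\sqrt{2\ell}\,b\,\|Rh\|,\qquad \mathrm{sd}\big(F_t[w]-F_{t-1}[w]\big)\le\sqrt{2\ell}\,b .
$$

*Proof.* Define $T_0=0$ and $T_t=T_{t^-}+\xi_t$. By induction, $u_t=\alpha Ay_t+T_t$, so $y_t=Qy_{t-1}+\frac12r+\frac12T_{t-1}$. By (7), the formula for $y_t$ holds with

$$
F_t=\tfrac12\sum_{s=1}^{t-1}Q^{t-1-s}T_s .
$$

The vector $\xi_j$ occurs in $T_s$ exactly when $s$ lies in $I_j=[j,j+\mathrm{low}(j))$. Hence

$$
\langle h,F_t\rangle=\sum_j\langle f_j(Q)h,\xi_j\rangle,\qquad f_j(\mu)=\tfrac12\sum_{s\in I_j,\ s<t}\mu^{t-1-s}.
$$

The intervals $I_j$ with a given value of $\mathrm{low}(j)$ are disjoint. For $\mu\in[0,1)$, the corresponding numbers $f_j(\mu)$ are nonnegative and sum to at most $1/(2(1-\mu))$. Therefore $\sum_jf_j(\mu)^2\le\ell/(2(1-\mu))^2$. Expanding $h$ in an eigenbasis of $Q$ and using (7) gives $\sum_j\|f_j(Q)h\|^2\le\ell\|Rh\|^2$. This proves the first bound.

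For the second bound, write $F_t-F_{t-1}=\frac12(T_{t-1}-R^{-1}F_{t-1})$. The coordinate $T_{t-1}[w]$ is a sum of at most $\ell$ independent noise variables, so its sd is at most $\sqrt{2\ell}\,b$. The first bound with $h=R^{-1}e_w$ gives the same estimate for $(R^{-1}F_{t-1})[w]$. ∎

Define the seminorm

$$
\mathrm{TV}(r)=\max_w\ \tfrac12\sum_{j=0}^{S-1}\big|(Q^jr)[w]\big| .
$$

It is the largest quantity that Line 2 would test in the absence of noise. Since $Q$ has nonnegative entries and $\frac12\sum_{j\ge0}Q^j=R$, we have $\mathrm{TV}(\mathbf 1)\le M$.

**Lemma 4.3.** *Suppose $\epsilon_0\ge\theta\epsilon/(20\ell)$. With probability at least $1-9\nu^{-9}$,*

$$
\max_w\sum_{t=1}^{S}|F_t[w]-F_{t-1}[w]|\le\kappa V,\qquad \|F_S\|_\infty\le\kappa V,\qquad \mathrm{TV}(R^{-1}F_S)\le\kappa V. \tag{8}
$$

*If (8) holds and $\mathrm{TV}(r)\le V/2$, then Algorithm 1 does not fail.*

*Proof.* Consider the variables

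$$
F_t[w]-F_{t-1}[w],\qquad F_S[w]/\rho_w,\qquad (Q^jR^{-1}F_S)[w],
$$

for $w\in[n]$, $1\le t\le S$ and $0\le j<S$. There are at most $3\nu$ of them. By Lemma 4.2, each has sd at most $\sqrt{2\ell}\,b$; for the third kind, take $h=R^{-1}Q^je_w$. By Lemma 2.1, each exceeds $\tau=30\ell^{3/2}b$ in absolute value with probability at most $3\nu^{-10}$.

Suppose that none does. Since $\rho_w\le S$ by (4), all three quantities in (8) are at most

$$
S\tau\le\frac{630\,\ell^{7/2}V}{g\epsilon_0}\le\frac{12600\,\ell^{9/2}V}{g_0\theta\epsilon}\le\kappa V .
$$

Finally, $y_t-y_{t-1}=\frac12Q^{t-1}r+F_t-F_{t-1}$. So every sum tested in Line 2 is at most $\mathrm{TV}(r)+\kappa V\le V$. ∎

*Proof of Theorem 4.1.* We proceed in four steps.

**Step 1: the rough estimate.** Let $\mathcal E_1$ be the event that (8) holds for all $\ell$ runs in Line 1 of Algorithm 2. By (4), $M\le\nu/4$, so one of these runs has $2M\le V<4M$. On $\mathcal E_1$ this run does not fail, because $\mathrm{TV}(\mathbf 1)\le M$. The selected run therefore has $V<4M$, and its output satisfies $x-y=Q^Sx-F_S$.

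By (6), (7) and $\|R^{-1}\|\le2$, both $\|Q^Sx\|_\infty$ and $\mathrm{TV}(R^{-1}Q^Sx)$ are at most $S\nu^{-10}\sqrt nM\le\nu^{-9}M\le\kappa M$. Together with (8), this shows that on $\mathcal E_1$,

$$
\|x-y\|_\infty\le5\kappa M,\qquad|\widehat M-M|\le5\kappa M,\qquad \mathrm{TV}\big(R^{-1}(x-y)\big)\le5\kappa M. \tag{9}
$$

In Steps 2 and 3 we condition on an arbitrary outcome of Line 1 in $\mathcal E_1$. Then $y$ and $\widehat M$ are fixed, and the remaining noise variables are independent and have fixed scales.

**Step 2: the correction succeeds.** The reported residual is $r=R^{-1}(x-y)+\zeta$. Each variable $(Q^j\zeta)[w]$ has sd at most $\sqrt2\alpha\widehat M/\epsilon_1\le4\alpha\widehat M/\epsilon$. Apply Lemma 2.1 to these $nS$ variables. With probability at least $1-3\nu^{-9}$,

$$
\mathrm{TV}(\zeta)\le\frac S2\cdot\frac{80\,\ell\alpha\widehat M}{\epsilon}\le\frac{840\,\ell^2\widehat M}{g\epsilon}\le\kappa M .
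$$

In that case (9) gives $\mathrm{TV}(r)\le6\kappa M\le12\kappa\widehat M$. If (8) also holds for the run in Line 4, that run does not fail.

Let $\mathcal E$ be the intersection of these two events with $\mathcal E_1$. Unconditionally, $\mathbb P[\mathcal E^c]\le(9\ell+12)\nu^{-9}\le\nu^{-8}$.

**Step 3: the main error term.** Let $F'_S$ be the noise term of the free run in Line 4. Since $Rr=x-y+R\zeta$, Lemma 4.2 shows that on $\mathcal E$,

$$
\widetilde{Katz}-Katz=(I-Q^S)R\zeta+F'_S-Q^S(x-y). \tag{10}
$$

On $\mathcal E_1$, let $Z$ be coordinate $v$ of $(I-Q^S)R\zeta+F'_S$. Outside $\mathcal E_1$, let $Z=0$.

Under our conditioning, $Z$ is a linear combination of independent centered Laplacian variables. The noise scale in Line 4 is $b'=2\theta\alpha\widehat M/(3\sqrt\ell\,\epsilon)$. Using $\|I-Q^S\|\le1$, Lemma 4.2 and (9), we get

$$
\mathrm{Var}\,Z\le\Big(\frac{2\alpha^2\widehat M^2}{\epsilon_1^2}+2\ell b'^2\Big)\rho_v^2
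\le8(1+5\kappa)^2\Big(\frac1{(1-\theta/5)^2}+\frac{\theta^2}9\Big)\sigma_v^2
\le8(1+0.8\,\theta)\,\sigma_v^2 .
$$

The last step uses $(1-\theta/5)^{-2}\le1+9\theta/16$ and $(1+5\kappa)^2\le1+\theta/70$. Removing the conditioning, and using Lemma 2.1 for the fourth moment, we obtain

$$
\mathbb EZ=0,\qquad \mathbb EZ^2\le8(1+0.8\,\theta)\sigma_v^2,\qquad(\mathbb EZ^4)^{1/4}\le6\sigma_v .
$$

**Step 4: the remainder.** Let $\Delta=\widetilde{Katz}[v]-Katz[v]-Z$. On $\mathcal E$, equations (7), (9) and (10) give $|\Delta|\le\nu^{-8}$.

A run that does not fail returns entries of absolute value at most its parameter $V$. Thus $\|y\|_\infty\le2\nu$ and $\|z\|_\infty\le\nu$ whenever these vectors are defined. It follows that $|\widetilde{Katz}[v]-Katz[v]|\le4\nu$ on every outcome. By the Cauchy–Schwarz inequality and $\sigma_v\ge\alpha\ge1/\nu$,

$$
(\mathbb E\Delta^2)^{1/2}\le\nu^{-8}+4\nu\,\mathbb P[\mathcal E^c]^{1/2}+6\sigma_v\,\mathbb P[\mathcal E^c]^{1/4}\le\frac{11\sigma_v}{\nu^2}\le\frac{\sigma_v}\nu .
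$$

The bias equals $\mathbb E\Delta$, which proves the first claim. The RMSE is at most $\big(\sqrt{8(1+0.8\,\theta)}+1/\nu\big)\sigma_v$. Since $1/\nu\le\theta/5$, this is at most $\sqrt{8(1+\theta)}\,\sigma_v$. ∎

### 4.2 Bias and Variance of Algorithm 3

#### 4.2.1 Theorems

The next two theorems assume (A). Neither their hypotheses nor their bounds involve $n$.

**Theorem 4.4.** *Run Algorithm 3 with $S=k$, $\epsilon_k=\epsilon/2$ and $\epsilon_i=\epsilon/(2k)$ for $i<k$. For every node $v$,*

$$
\big|\mathbb Ep_k[v]-P^{(k)}[v]\big|\le\frac{72\,k^{5/2}DX^{k-1}}{\epsilon}\exp\Big(-\frac{\epsilon X}{24k^{3/2}}\Big),
$$

$$
\mathrm{Var}\,p_k[v]\le128\Big(1+\frac{k^3\deg v}{X^2}\Big)\frac{D^2X^{2k-4}}{\epsilon^2}.
$$

**Theorem 4.5.** *Let $\alpha X\le q<1$. Run Algorithm 3 with any $S$ and $\epsilon_i=\epsilon/(2i^2)$, and output $\widehat{Katz}=\sum_{i=1}^S\alpha^ip_i$. There are constants $C,c>0$, depending only on $q$, such that for every node $v$,*

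$$
\big|\mathbb E\,\widehat{Katz}[v]-Katz[v]\big|\le\frac{C\alpha^2DX}{\epsilon}e^{-c(\epsilon X)^{2/7}}+\frac{\alpha Dq^S}{1-q},
\qquad
\mathrm{Var}\,\widehat{Katz}[v]\le\frac{C(\alpha+\alpha^2D)^2}{\epsilon^2}.
$$

In contrast to (1) and (2), nothing in Theorem 4.5 grows with $S$. The truncation term can therefore be made arbitrarily small.

#### 4.2.2 Proofs

Let $Z_i=\sum_{j=1}^iA^{i-j}\xi_j$. This would be the error of $p_i$ with the same noise and no clipping.

**Lemma 4.6.** *(i) For any weights $\omega_i\ge0$, we have $\mathrm{Var}\sum_i\omega_ip_i[v]\le\mathrm{Var}\sum_i\omega_iZ_i[v]$.*

*(ii) If $\beta\ge6\sqrt i/(X\min_{j\le i}\epsilon_j)$, then $|\mathbb Ep_i[v]-P^{(i)}[v]|\le6(i-1)\beta DX^{i}e^{-1/(2\beta)}$.*

*Proof.* (i) Clipping is 1-Lipschitz and $A$ has nonnegative entries. So $f=\sum_i\omega_ip_i[v]$ is Lipschitz in $\xi_j[u]$ with constant $\gamma_{j,u}=\sum_{i\ge j}\omega_i(A^{i-j})_{vu}$.

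The Efron–Stein inequality [4, Theorem 3.1] states that a square-integrable function of independent variables satisfies $\mathrm{Var}f\le\frac12\sum_m\mathbb E(f-f^{(m)})^2$, where $f^{(m)}$ is obtained by resampling variable $m$. Here it gives $\mathrm{Var}f\le\sum_{j,u}2b_j^2\gamma_{j,u}^2$, which equals $\mathrm{Var}\sum_i\omega_iZ_i[v]$.

(ii) We have $b_j\le4DX^{j-2}/\epsilon_j$ and $\|A\|\le X$. Hence, for $1\le j\le i$,

$$
\mathrm{sd}\,Z_j[u]\le\frac{\sqrt{32j}\,DX^{j-2}}{\min_{t\le j}\epsilon_t}\le\beta DX^{j-1}.
$$

Put $w_j=P^{(j)}+Z_j$ and $o_j=|\Pi_jw_j-w_j|$. Then $o_0=0$, and (5) gives $o_j[u]\le(|Z_j[u]|-DX^{j-1})_+$. By Lemma 2.1, $\mathbb Eo_j[u]\le6\beta DX^{j-1}e^{-1/(2\beta)}$.

Since $w_j=Aw_{j-1}+\xi_j$, we have $|p_j-w_j|\le A(|p_{j-1}-w_{j-1}|+o_{j-1})$. Therefore $|p_i-w_i|\le\sum_{j=1}^{i-1}A^{i-j}o_j$. The row sums of $A^{i-j}$ are at most $DX^{i-j-1}$. Take expectations and use $\mathbb Ew_i=P^{(i)}$ and $D\le X^2$. ∎

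*Proof of Theorem 4.4.* For the bias, apply Lemma 4.6(ii) with $\beta=12k^{3/2}/(\epsilon X)$.

By Lemma 4.6(i), the variance is at most $2\sum_jb_j^2\|A^{k-j}e_v\|^2$. We have $b_k\le8DX^{k-2}/\epsilon$. For $j<k$, we have $b_j\le8kDX^{j-2}/\epsilon$ and $\|A^{k-j}e_v\|\le X^{k-j-1}\sqrt{\deg v}$. Substituting these bounds proves the claim. ∎

*Proof of Theorem 4.5.* By (5), walks longer than $S$ contribute at most $\alpha Dq^S/(1-q)$. Lemma 4.6(ii) with $\beta=12i^{5/2}/(\epsilon X)$ bounds the rest of the bias by

$$
\frac{72\,\alpha^2DX}{\epsilon}\sum_{i\ge2}i^{7/2}q^{i-2}\exp\Big(-\frac{\epsilon X}{24\,i^{5/2}}\Big).
$$

Let $t=(\epsilon X)^{2/7}$. If $i\le t$, the exponential is at most $e^{-t/24}$. If $i>t$, then $q^{i/2}\le q^{t/2}$. Since $\sum_i i^{7/2}q^{i/2}$ converges, the bias bound follows.

In $\sum_i\alpha^iZ_i[v]$, the coefficient of $\xi_j[u]$ lies between $0$ and $\alpha^jR_{vu}$. By Lemma 4.6(i) and (4), the variance is at most

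$$
2\rho_v^2\sum_j\alpha^{2j}b_j^2\le\frac{2}{(1-q)^2\epsilon^2}\Big(16\alpha^2+64\alpha^4D^2\sum_{j\ge2}j^4q^{2j-4}\Big).\qquad∎
$$

## 5 Lower Bounds

### 5.1 Theorems

An algorithm with a constant output can be exact on one graph, so a lower bound at $G$ must also involve nearby graphs. Call $G'$ *close to $G$* if

- each node is incident to at most $1/\epsilon$ of the edges in which the graphs differ,
- the margin of $G'$ is at least half that of $G$, and
- $\sigma_u(G')\le4\sigma_u(G)$ for all $u$.

In particular, $G$ is close to itself. The last condition ensures that a lower bound of order $\sigma_v(G)$ also matches our upper bound on $G'$. Below, unmarked quantities refer to $G$.

**Theorem 5.1.** *Let $G$ be a graph, $v$ a node, and $W$ a set of at most $1/\epsilon$ other nodes.*

*(i) If $g^*\ge4/\epsilon$, then every $\epsilon$-edge DP estimator of $Katz[v]$ has RMSE at least $\frac\alpha8\sum_{w\in W}x[w]$ on some graph close to $G$.*

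*(ii) Every $\epsilon$-edge DP estimator of $P^{(k)}[v]$ has RMSE at least $\frac18\sum_{w\in W}P^{(k-1)}[w]$ on some graph that agrees with $G$ except possibly on edges between $v$ and $W$.*

If $W$ consists of a node of largest centrality, part (i) gives $\alpha M/8$ at every other node. This is $\Omega(\sigma_v)$ when $\epsilon$ and $1-\alpha\lambda$ are bounded below. In that regime, a trusted server can improve on Algorithm 2 only by a constant factor.

For walks, apply part (ii) to the complete graph on $D+1$ nodes, with $D\ge1/\epsilon$. The worst-case RMSE over graphs of degree at most $D$ is then at least $D^{k-1}/(16\epsilon)$. Theorem 4.4 with $X=d=D$ and $N=0$ matches this up to an absolute constant whenever $k\le D^{1/3}$ and $\epsilon D\ge60k^{3/2}\ln k$.

The next theorem shows that the factors $\rho_v$ and $1/\epsilon$ in $\sigma_v$ are both necessary for local protocols.

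**Theorem 5.2.** *Let $G$ have maximum degree $D$ and margin $g^*\ge4\ln(1000n)/\epsilon$. Suppose that at least $D+4M^2/\epsilon$ nodes $w$ have $x[w]\ge M/2$. Then, for every node $v$, every $\epsilon$-edge RDP protocol with any number of rounds estimates $Katz[v]$ with RMSE at least $\sigma_v/1200$ on some graph close to $G$.*

The hypothesis on centralities holds for every regular graph with at least $D+4M^2/\epsilon$ nodes. It also holds for $\lceil D+4M^2/\epsilon\rceil$ disjoint copies of any graph covered by Theorem 4.1. Taking these copies preserves $D,\lambda,M$ and $\rho_v$, and it increases $\ell$ by at most a constant factor. Thus no bound in terms of these graph parameters, $\alpha$ and $\epsilon$ can improve on $\sigma_v$ by more than an absolute constant.

Finally, a growing margin is necessary for small relative error.

**Proposition 5.3.** *Let $G=K_{2,m}$ with $m\ge2$ and $g^*\ge1$. Let $G'$ be obtained by joining the two nodes of the first side. Every $\epsilon$-edge DP estimator of the centrality of either of these nodes has RMSE at least $M/(8g^*)$ on $G$ or $G'$.*

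### 5.2 Proofs

We use the standard two-point argument. Suppose that two graphs differ in at most $1/\epsilon$ edges and that their target values differ by $\delta$. Their output probabilities differ by a factor of at most $e$. So on one of them the error is at least $\delta/2$ with probability at least $1/(1+e)>1/4$, and the RMSE is at least $\delta/4$.

**Lemma 5.4.** *Let $G'$ be obtained from $G$ by adding node-disjoint stars with at most $1/\epsilon$ edges each, and let $B$ be the adjacency matrix of the added edges. If $g^*\ge4/\epsilon$ and $\|\alpha RB\mathbf 1\|_\infty\le1/2$, then $G'$ is close to $G$, and its vector $x'$ satisfies $x'-x\ge\alpha RBx$.*

*Proof.* We have $\|B\|\le\epsilon^{-1/2}\le g^*/2$. So the margin of $G'$ is at least $g^*/2$, and $\|\alpha RB\|\le1/2$. The nonnegative matrix $\alpha RB$ also has row sums at most $1/2$. The identity $R'=(I-\alpha RB)^{-1}R$ now gives $\rho'_u\le2\rho_u$ and $M'\le2M$. It also gives $x'=\sum_{j\ge0}(\alpha RB)^jx\ge x+\alpha RBx$. ∎

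*Proof of Theorem 5.1.* For (i), split $W$ into neighbors and non-neighbors of $v$, and let $W'$ be the part with the larger sum of $x[w]$. Obtain $G'$ by deleting or adding, respectively, all edges between $v$ and $W'$.

Deletion destroys every walk from $v$ whose first step enters $W'$, and it creates no walk. Addition destroys no walk, and it creates one from $v$ for each walk of $G$ that starts in $W'$. In both cases $Katz[v]$ changes by at least $\alpha\sum_{w\in W'}x[w]\ge\frac\alpha2\sum_{w\in W}x[w]$.

After deletion, $G'$ is close to $G$ by monotonicity. After addition, it is close by Lemma 5.4, since $\|\alpha RB\mathbf 1\|_\infty\le\|B\mathbf 1\|/g^*\le2/(\epsilon g^*)\le1/2$. The two-point argument proves (i). The same counting with weights $P^{(k-1)}[w]$ proves (ii). ∎

*Proof of Theorem 5.2.* We add random stars that raise $x[v]$ by order $\sigma_v$, and show that no protocol detects them reliably.

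**Construction.** Let $J=\lfloor1/\epsilon\rfloor$ and $U=\{u:R_{vu}\ge1/(2M)\}$. Since $\sum_uR_{vu}\le M$, we have $|U|\le2M^2$ and $\sum_{u\notin U}R_{vu}^2\le1/2$. As $\rho_v\ge1$,

$$
\varrho:=\Big(\sum_{u\in U}R_{vu}^2\Big)^{1/2}\ge\frac{\rho_v}{\sqrt2}.
$$

For each $u\in U$, choose a set $W_u$ of $J$ non-neighbors $w$ of $u$ with $x[w]\ge M/2$. We can choose these sets greedily so that they are disjoint from each other and from $U$, because $D+(J+1)|U|\le D+4M^2/\epsilon$. Let $B_u$ be the adjacency matrix of the star joining $u$ to $W_u$.

Put $p_u=R_{vu}/\varrho$, so that $\sum_{u\in U}p_u^2=1$. Let $\chi_u$ be independent Bernoulli variables with means $p_u$. Let $G'$ have adjacency matrix $A+B$, where $B=\sum_u\chi_uB_u$.

**The graph $G'$ is usually close to $G$.** Fix a node $z$. Put $t_u=\alpha\langle Re_z,B_u\mathbf 1\rangle\ge0$ and $t^*=2J/g^*$. The vectors $B_u\mathbf 1$ have disjoint supports and norms at most $2J$, so $\sum_ut_u^2\le(t^*)^2$ by (4). By convexity and the Cauchy–Schwarz inequality,

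$$
\mathbb E\exp\Big(\sum_u\frac{\chi_ut_u}{t^*}\Big)\le\exp\Big((e-1)\sum_u\frac{p_ut_u}{t^*}\Big)\le e^{e-1}<6 .
$$

Thus $(\alpha RB\mathbf 1)[z]=\sum_u\chi_ut_u$ exceeds $1/2$ with probability at most $6e^{-g^*/(4J)}\le0.006/n$. Lemma 5.4 therefore applies except with probability $0.006$.

**The centrality usually moves.** The variable $Y=\sum_u\chi_up_u$ has mean $1$ and variance at most $1/4$. Cantelli's inequality gives $\mathbb P[Y\le0.1]\le0.25/1.06<0.236$.

Call $G'$ *good* if Lemma 5.4 applies and $Y>0.1$. This fails with probability at most $0.242$. A good graph is close to $G$ and satisfies

$$
x'[v]-x[v]\ge\alpha\sum_u\chi_uR_{vu}\frac{JM}2=\frac{\alpha JM\varrho}{2}\,Y\ge\frac{\sigma_v}{60},
$$

where we used $J\ge1/(2\epsilon)$.

**The transcripts are similar.** Let $\mathbb P_G$ be the law of the transcript on $G$. Let $\Lambda_u$ be the likelihood ratio of the transcript when only the star $B_u$ is added. Privacy gives $1/e\le\Lambda_u\le e$, and $\mathbb E_G\Lambda_u=1$. Expanding $\mathbb E_G(e-\Lambda_u)(\Lambda_u-1/e)\ge0$ gives

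$$
\mathbb E_G(\Lambda_u-1)^2\le(e-1)(1-1/e)<1.087 .
$$

Different stars change the rows of different users. By (3), the likelihood ratio for a set of stars is the product of their ratios. Hence the law $\overline{\mathbb P}$ of the transcript on the random graph $G'$ has likelihood ratio $\prod_u(1+p_u(\Lambda_u-1))$. Since $-\ln(1+s)\le-s+s^2$ for $s\ge1/e-1$,

$$
\mathrm{KL}(\mathbb P_G\,\|\,\overline{\mathbb P})=-\sum_u\mathbb E_G\ln\big(1+p_u(\Lambda_u-1)\big)\le\sum_up_u^2\,\mathbb E_G(\Lambda_u-1)^2<1.087 .
$$

By Pinsker's inequality, the total variation distance between the two laws is less than $0.738$.

**Conclusion.** Let $\mathcal B$ be the event that the estimate is below $Katz[v]+\sigma_v/120$. Then

$$
0.262\le\mathbb P_G[\mathcal B^c]+\overline{\mathbb P}[\mathcal B]\le\mathbb P_G[\mathcal B^c]+0.242+\max_{G'\text{ good}}\mathbb P_{G'}[\mathcal B].
$$

So on $G$ or on some good $G'$, the error is at least $\sigma_v/120$ with probability at least $0.01$. The RMSE on that graph is at least $\sigma_v/1200$. ∎

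*Proof of Proposition 5.3.* The largest eigenvalues of $G$ and $G'$ are $\sqrt{2m}$ and $\frac12+\sqrt{2m+1/4}$. Both are below $1/\alpha=\sqrt{2m}+g^*$. Let $s\in\{0,1\}$ indicate the extra edge. At a node of the first side, solving $x=\mathbf 1+\alpha Ax$ gives

$$
\frac{1+\alpha m}{1-2m\alpha^2-s\alpha}=\frac{1+\alpha m}{\alpha\,\big(g^*(2-\alpha g^*)-s\big)} .
$$

This equals $M$ for $s=0$ and is at least $M(1+1/(2g^*))$ for $s=1$. The two-point argument completes the proof. ∎

## 6 Conclusion

We have shown that Katz centrality can be published under edge LDP with error at most $4\sigma_v$ at each node, for attenuation factors almost up to $1/\lambda$. The number of rounds does not enter this bound, and the bound is tight up to an absolute constant in the senses of Section 5. Under the assumptions of [3], we have also obtained stronger bias and variance bounds for both walks and Katz centrality.

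The margin required by Theorem 4.1 has not been optimized and is too large for networks of ordinary size. The theorem is therefore an asymptotic result, and we report no experiments. It remains open to find the smallest sufficient margin and to treat directed graphs. The best error on an individual graph with few nodes of high centrality is also open when $\epsilon$ or $1-\alpha\lambda$ tends to zero.

## References

1. H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
2. A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.
3. L. Betzer, V. Suppakitpaisarn and Q. Hillebrand. Local differential privacy for number of paths and Katz centrality. arXiv:2310.14000, 2023. Conference version: Publishing number of walks and Katz centrality under local differential privacy, UAI 2024.
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
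5. T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
6. T.-H. H. Chan, E. Shi and D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
7. K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
8. X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.
9. C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.
10. T. Eden, Q. C. Liu, S. Raskhodnikova and A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263, 2023.
11. M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.
12. M. Henzinger, A. R. Sricharan and L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. arXiv preprint, 2024.
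13. Y. Hu, K. Wang and W. Dong. Acyclic graph pattern counting under local differential privacy. SIGMOD 2026. arXiv:2603.19671.
14. J. Imola, T. Murakami and K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security 2021.
15. M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
16. L. Katz. A new status index derived from sociometric analysis. Psychometrika, 1953.
17. Z. Qin, T. Yu, Y. Yang, I. Khalil, X. Xiao and K. Ren. Generating synthetic decentralized social graphs with local differential privacy. CCS 2017.
18. J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.
19. Q. Zhang, H. Tran and A. Cutkosky. Differentially private online-to-batch for smooth losses. NeurIPS 2022.
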